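\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill\rule{.08in}{.08in}}

\begin{document}

\title{A Fully Decentralized Multi-Agent Bandit Algorithm\\ with Optimal Regret and No Free Riding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers $N$ agents that face the same Bernoulli bandit and communicate over a directed graph about which they know nothing. Each agent cares only about its own regret. Its pulls and rewards are private, and it may lie, stay silent, or forge identities. We construct a fully decentralized algorithm that is asymptotically both optimal and self-enforcing. On every strongly connected graph, each agent pays exactly $1/N$ of the Lai--Robbins regret. An agent that pays less at one instance has polynomial regret at another, even if it reads and controls every message in the network. For every prior with a bounded, continuous, positive density, following the algorithm is a best response among all strategies, up to a factor $1+o(1)$ in Bayes regret, and the network attains the exact $\log^2T$ constant of an optimal central planner. No payments, mediator, verification, or cryptographic assumptions are used. Instead, the agents occasionally bluff, at a rate which makes their public reports conclusive only for a reader that has done its own share of the exploration. A single bluffing rate works for all network sizes.
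\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner repeatedly chooses among arms with unknown mean rewards and has to try inferior arms in order to rule them out. The cost of this exploration over $T$ rounds is known precisely. At a fixed instance, it is an explicit constant times $\log T$ \cite{LR85}, which the KL-UCB algorithm attains \cite{KLUCB}. Averaged over a smooth prior, it is an explicit constant times $\log^2T$ \cite{Lai87}.

When $N$ networked agents face the same arms, they can hope to divide this cost by $N$. Zhu, Mulle, Smith, Koppel, and Liu \cite{ZMSKL} put forward two requirements for such a network. The algorithm should be \emph{fully decentralized}, so that no agent is given the network size, an identifier, or any other global information. It should also give every agent a reason to collaborate. On undirected graphs, their regret bound for agent $i$ is about $3/(2|\mathcal N_i|)$ times the single-agent bound, where $\mathcal N_i$ is the agent's neighborhood. On directed graphs they obtain a constant improvement and leave a network-dependent gain open.

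In \cite{ZMSKL}, the reason to collaborate is that collaborating beats learning alone. A selfish agent, however, has a third option, which is to listen to the others without exploring. An agent that merely watches the pulls of a UCB learner can have bounded regret \cite{JKL}. Recent work sustains collaboration as an equilibrium when the group is known and all pulls and rewards are verifiable \cite{BSM}. In a fully decentralized network, an agent cannot verify what its neighbors did, and it does not even know who is listening. This leads to the following question:

{\em Can selfish agents that know nothing about their network, and cannot check one another, share the cost of exploration as efficiently as a central planner would?}

We show that they can, including the leading constant, both at every fixed instance and in Bayes regret.

\textbf{Technical Challenges:}
The natural design is to count the agents, let each one collect $1/N$ of the required evidence, and publish the results. This design is easy to exploit. An agent that stays out of the count makes the others do all the work and then reads the answer. An agent that separates the graph can hide each side from the other and collect evidence from both. Punishment is no remedy, since these deviations may look exactly like honest behavior in a different network. The reports must therefore suffice for an agent that has done its share, and fail to suffice for one that has done slightly less, although both read the same messages. This has to remain true when a deviator manipulates what every other agent believes about $N$.

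\textbf{Contributions:}
(1) We design a fully decentralized algorithm in which agents make false reports with a small, exactly calibrated probability. On any directed graph, agent $i$ pays a fraction $1/N_i$ of the Lai--Robbins regret, where $N_i$ is the number of agents that can reach it (Theorem~\ref{thm:regret}). This gives the network-dependent gain on directed graphs sought in \cite{ZMSKL}.
(2) Our main result is that the algorithm enforces these shares. Anyone who listens to $h$ agents running it must pay a fraction $1/(h+1)$ or suffer polynomial regret, whatever it tells them (Theorem~\ref{thm:deviation}).
(3) For Bayes regret, the same shares hold with no restriction on deviations (Theorem~\ref{thm:bayes}). One algorithm, which uses neither the prior nor the graph, is thus an asymptotic Nash equilibrium for all the priors considered and all graphs. It is socially optimal whenever the graph is strongly connected.

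\textbf{Related Work:}
For obedient agents, consensus-based algorithms that use global graph parameters were developed in \cite{Landgren,Martinez}. The optimal constant for the total regret is attained in \cite{Wang}, where an elected leader explores for everyone. Individual regret bounds that do not depend on the diameter are proved in \cite{BLM}, and directed graphs of known size are treated in \cite{Makridis}. These papers do not address deviations.

Free riding in bandit games goes back to Bolton and Harris \cite{BH}. Heidhues, Rady, and Strack \cite{HRS} show that private payoffs and cheap talk can restore efficiency when there is one safe arm and one risky arm whose first success is conclusive. Boursier and Perchet \cite{BP} study selfish players in the collision model. The closest work is that of Barnea, Schlisselberg, and Mansour \cite{BSM}. They sustain the regret of symmetric cooperative algorithms in an exact Nash equilibrium, assuming a known prior, a known set of agents who can address one another, and verifiable pulls and rewards. Our equilibrium is asymptotic, but it needs none of these assumptions. For mean estimation, Chen, Zhu, and Kandasamy \cite{CZK} deter fabrication through a trusted mechanism that corrupts the data returned to an agent according to what that agent submitted. We share with them the idea of degrading information on purpose. Here there is no trusted party, and everyone sees the same reports. The use of one's own data as a key to a public message also recalls fuzzy commitment \cite{JW}.

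Several components of our algorithm are standard: random tags \cite{IR}, elimination in stages \cite{AO}, a rough guess followed by a sharp test \cite{DETC}, and an exploration level of the form $\log(T/n)$ \cite{Lai87}. Our lower bounds end with the change of measure of \cite{LR85,Lai87}. To our knowledge, the bluffing rule and the equilibrium theorems are new.

\section{Problem Formulation}\label{sec:problem}

There are $N$ agents, placed at the vertices of a fixed directed graph $\mathbb G$. An arc $(j,i)$ means that $i$ hears what $j$ broadcasts. Let $N_i$ be the number of agents with a directed path to $i$, including $i$. If $\mathbb G$ is strongly connected, then $N_i=N$.

There are $M\ge2$ arms, and an \emph{instance} is a vector $\mu\in(0,1)^M$. In each round $t=1,\dots,T$, every agent pulls an arm $k$, observes an independent Bernoulli reward with mean $\mu_k$, and may broadcast a message. Pulls and rewards are private. Let $\mu_*=\max_k\mu_k$ and $\Delta_k=\mu_*-\mu_k$, and let $n_{i,k}(T)$ be the number of times that $i$ pulls $k$. The regret of agent $i$ and the Lai--Robbins constant are
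\[
R_i(T;\mu)=\sum_{k}\Delta_k\,\E_\mu\, n_{i,k}(T),\qquad
K(\mu)=\sum_{k:\Delta_k>0}\frac{\Delta_k}{d(\mu_k;\mu_*)},
\]
where $d(y;x)=y\log\frac yx+(1-y)\log\frac{1-y}{1-x}$. We put $d^+(y;x)=d(y;x)$ if $x>y$, and $d^+(y;x)=0$ otherwise.

An algorithm is \emph{fully decentralized} if all agents use the same rule, and the rule depends only on $M$, $T$, the agent's own rewards and random choices, and the messages it receives.

Let $\cS$ be a nonempty group of agents. Its \emph{sources} are the agents outside $\cS$ that have a directed path to a member of $\cS$. In particular, $\{i\}$ has $N_i-1$ sources. In a \emph{deviation} of $\cS$, the agents outside $\cS$ follow the algorithm, while the members pool their observations and use an arbitrary joint strategy. We allow them to know $\mathbb G$, to read everything the sources broadcast, and to decide what each source receives. They do not observe $\mu$, or the pulls, rewards, and random choices of the other agents. Write $n_{\cS,k}$ and $R_{\cS}$ for the sums of $n_{i,k}$ and $R_i$ over $i\in\cS$. A family of deviations, one for each $T$, is \emph{consistent} if $R_\cS(T;\mu)=o(T^\beta)$ for all $\mu$ and all $\beta>0$.

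A \emph{prior} is a bounded, continuous, positive probability density $\pi$ on $(0,1)^M$. The Bayes regret is $\bar R_i(T)=\int R_i(T;\mu)\pi(\mu)\,d\mu$, and $\bar R_\cS(T)$ is defined in the same way. Deviations may depend on $\pi$. Let $\pi_{ak}(u,v)$ be the value of $\pi$ when $\mu_a=\mu_k=u$ and the other means form the vector $v$. The constant of Lai \cite{Lai87} takes the form
\[
B(\pi)=\sum_{a<k}\int_0^1\int_{(0,u)^{M-2}}u(1-u)\,\pi_{ak}(u,v)\,dv\,du .
\]
For the uniform prior it equals $(M-1)/(2(M+1))$. All limits are taken as $T\to\infty$ with $M$ and $\mathbb G$ fixed.

\section{Algorithm}\label{sec:algorithm}

We first introduce the quantities that the algorithm uses.

\textbf{Parameters:} Let
\[
\Lambda=\log T,\qquad \eps=\Lambda^{-1/8},\qquad H=\lceil\Lambda^{3/4}\rceil,\qquad D=\lfloor\log_2\Lambda\rfloor .
\]
After $H$ initial rounds, time is divided into stages $s=1,2,\dots$. Stage $s$ has three parts of $H2^s$ rounds each, so only stages with $s\le\log_2T$ are reached. Its width and its evidence levels are
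\[
w_s=\sqrt{H/2^s},\qquad L_s=\log(eT/2^s),\qquad L_s^+=(1+\sqrt\eps)L_s .
\]
We assume that $T$ is so large that $\eps\le1/6$, $D\ge5$, and $M(1+5\Lambda/H)\le H$. Then $L_s^+\le2\Lambda$. For smaller $T$, each agent runs UCB1 \cite{UCB1}.

\textbf{Claims:} A \emph{claim} about an arm is a triple $q=(s,y,b)$ with $1\le s\le\log_2T$ and $0<y<b<1$. It asserts that the arm has mean at most $y$, while another arm has mean at least $b$. For $x<1$, let
\[
r_q(x)=\frac{d^+(y;x)}{d(y;b)} .
\]
This ratio measures how wrong the claim is if the arm's true mean is $x$.

\textbf{Bluffing rate:} Let $g(r)=1$ for $0\le r\le1$, and
\begin{equation}\label{eq:g}
g(r)=\big(\sqrt r-\sqrt{r-1}\big)^2\qquad\text{for }r>1 .
\end{equation}

\textbf{Solo mode and forwarding:} An agent that \emph{goes solo} runs UCB1 from scratch until round $T$ and creates no more reports. In every round, solo or not, an agent broadcasts each tag and report that it has created or received and has not yet broadcast. Malformed messages are ignored. Among several reports with the same tag and arm, the agent uses the first, with ties broken by a fixed rule.

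\subsection{Decentralized Elimination with Bluffs}

\textbf{Initialization:} Agent $i$ draws a tag uniformly from $\{1,\dots,T\}$ and broadcasts it. It pulls arm $1$ for $H$ rounds, and then sets $\hat N_i$ to the number of distinct tags it holds, including its own. All arms are \emph{active}.

With probability $\Lambda^{-3}$, the agent secretly becomes a \emph{bluffer}. A bluffer independently draws a \emph{marked arm} uniformly at random, a number $p_i=T^{-V_i}$ with $V_i$ uniform on $[0,1]$, and an exponential variable $U_i$ with mean $1$. In screening, arm tests, and leader tests, it \emph{thins} the rewards of its marked arm: each reward $1$ is independently recorded as $0$ with probability $p_i$.

In stage $s$, an agent $i$ that is not solo carries out the following steps. Every average is computed from the pulls made for that purpose alone. Unused rounds are spent on the leader, and their rewards are ignored.

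\begin{enumerate}
\item \textbf{Screening:} Pull each active arm $k$ exactly $2^s$ times, and let $\bar x_k$ be the average. The \emph{leader} $a$ is the first active arm with the largest average. Every active arm $k$ with $\bar x_a-\bar x_k\ge w_s$ is \emph{dropped} from the active set. Its claim is $q=(s,y,b)$, where
\[
y=\bar x_k+\eps w_s,\qquad b=\bar x_a-2\eps w_s .
\]
\item \textbf{Testing:}
\begin{enumerate}
\item Still in the first part, pull each arm just dropped
\begin{equation}\label{eq:m}
m=\bigg\lceil\frac{L_s^+}{\hat N_i\,d(y;b)}\bigg\rceil
\end{equation}
times. Its \emph{arm test} passes if the average is at most $y$.
\item In the second part, pull the leader $H2^s$ times. The \emph{leader test} passes if the average is at least $b+\eps w_s$.
\item In the third part, a bluffer that has just dropped its marked arm pulls that arm $H2^s$ times without thinning. Let $\underline x$ be the average minus $\eps w_s$. This \emph{audit} passes if $U_i\ge L_s^+\,g(r_q(\underline x))$.
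\end{enumerate}
\item \textbf{Transmission:} At the end of the stage, broadcast the \emph{report} $(\text{tag},k,q)$ for each arm $k$ just dropped, provided that its arm test, the leader test, and its audit, if it had one, have all passed.
\item \textbf{Updating:} Consider each arm $k$ that was dropped in stage $s'=s-D$, with claim $q=(s',y,b)$. The agent \emph{confirms} $k$ if
\begin{enumerate}
\item $k$ is not its marked arm, and it has broadcast its own report on $k$;
\item for each of the other $\hat N_i-1$ counted tags $j$, it holds a report on $k$, with claim $q_j=(s_j,y_j,b_j)$; and
\item for every $x\in[b,1)$,
\begin{equation}\label{eq:check}
L_{s'}^+\frac{r_q(x)}{\hat N_i}+\sum_jL_{s_j}^+\min\bigg\{\frac{r_{q_j}(x)}{\hat N_i},\;g\big(r_{q_j}(x)\big)\bigg\}\ \ge\ L_{s'} .
\end{equation}
\end{enumerate}
If one of these arms is not confirmed, the agent goes solo.
\end{enumerate}
In addition, a bluffer goes solo after round $\lfloor\Lambda^2/p_i^2\rfloor$ at the latest.

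The arm tests fit into the first part of the stage. Indeed, $b-y\ge(1-3\eps)w_s\ge w_s/2$, so Pinsker's inequality gives
\begin{equation}\label{eq:mbound}
m\le5\Lambda2^s/H
\end{equation}
for every value of $\hat N_i\ge1$.

{\bf Key Design Ideas:}
Consider a fixed instance and a strongly connected graph. An agent can afford to discard the best arm with probability about $1/T$. A claim that is wrong by the ratio $r$ survives the agent's own test with probability about $T^{-r/N}$. Another agent's report is weaker evidence, because that agent bluffs in support of such a claim with probability about $T^{-g(r)}$. The design rests on the inequality
\[
\frac rN+(N-1)\,g(r)\ge1,\qquad\text{with equality at } r=\frac{N^2}{2N-1}.
\]
The inequality says that the reports suffice for an agent that has run its full test. The equality says that they do not suffice after a shorter test. The function $g$ is the envelope of the lines $r\mapsto(1-r/n)/(n-1)$, $n>1$, so both statements hold for all network sizes at once. Since the bluffs do not depend on $\hat N_i$, falsifying the count cannot make the reports more reliable than $g$ allows.

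\subsection{Results}

\begin{theorem}\label{thm:regret}
Let $\mathbb G$ be any directed graph, and let all agents follow the algorithm. Then, for every agent $i$ and every instance $\mu$,
\[
\limsup_{T\to\infty}\frac{R_i(T;\mu)}{\log T}\le\frac{K(\mu)}{N_i}.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:regret} extends to arbitrary rewards in $[0,1]$ with means $\mu$: replace a reward $X$ by a Bernoulli variable with mean $X$, as in \cite{AG}. Since $N_i\ge|\mathcal N_i|$, the bound is smaller than those of \cite{ZMSKL} on every graph. Unlike their indices, our rule uses the horizon. Each agent creates one tag and at most $M-1$ reports, each of $O(\log T)$ bits.\hfill$\Box$
\end{remark}

\begin{theorem}\label{thm:deviation}
Let $\cS$ be a group with $h\ge0$ sources. Let $\mu$ be an instance with $K(\mu)>0$, and let $\alpha\in(0,1)$. There are instances $\lambda^{(k)}$, one for each suboptimal arm $k$ and depending only on $\mu,\alpha,h$, such that for all large $T$, every deviation of $\cS$ satisfies
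\[
R_\cS(T;\mu)\le(1-\alpha)\frac{K(\mu)}{h+1}\log T
\quad\Longrightarrow\quad
\max_kR_\cS(T;\lambda^{(k)})\ge T^{\alpha/3}.
\]
Consequently, every consistent family of deviations has $\liminf_{T\to\infty} R_\cS(T;\mu)/\log T\ge K(\mu)/(h+1)$ at every instance.
\end{theorem}

The exponent $\alpha/3$ does not deteriorate with the size of the network. The next theorem removes the requirement of consistency.

\begin{theorem}\label{thm:bayes}
Let $\mathbb G$ be any directed graph and $\pi$ any prior.
\begin{enumerate}
\item[(a)] If all agents follow the algorithm, then $\bar R_i(T)\le(1+o(1))B(\pi)\log^2T/N_i$ for every $i$.
\item[(b)] If $\cS$ has $h$ sources, then $\bar R_\cS(T)\ge(1-o(1))B(\pi)\log^2T/(h+1)$, uniformly over all deviations of $\cS$.
\end{enumerate}
\end{theorem}

{\bf Lower Bound:}
The group of all agents has no sources, and its deviations include all centralized policies. For this group, Theorems~\ref{thm:deviation} and \ref{thm:bayes}(b) reduce to the classical bounds $K(\mu)\log T$ and $B(\pi)\log^2T$. For the group $\{i\}$ we have $h+1=N_i$, and following the algorithm is one of its possible strategies. These two cases give the following.

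\begin{corollary}
On every directed graph, the algorithm satisfies
\[
\lim_{T\to\infty}\frac{R_i(T;\mu)}{\log T}=\frac{K(\mu)}{N_i},\qquad
\lim_{T\to\infty}\frac{\bar R_i(T)}{\log^2T}=\frac{B(\pi)}{N_i}.
\]
No consistent deviation of agent $i$ lowers the first constant at any instance, and no deviation of agent $i$ lowers the second constant for any prior. If the graph is strongly connected, the total regret of the network is asymptotically that of an optimal central planner, in both senses.
\end{corollary}

{\bf Proof Sketch of Theorems~\ref{thm:regret}--\ref{thm:bayes}:}
Lemma~\ref{le:safe} shows that an optimal arm is rarely confirmed, despite the bluffs. Lemma~\ref{le:count} deduces that only the arm tests and solo mode contribute to the leading term of the regret. Lemmas~\ref{le:accurate} and \ref{le:sharp} show that solo mode is rare and compute the length of the tests. Lemma~\ref{le:key} is the main step. It exhibits an alternative instance at which all sources bluff together with probability about $(T\Delta_k^2)^{-hg(r)}$, and then send the same messages as at the original instance. The estimates hold uniformly down to gaps of nearly $T^{-1/2}$, so they can be integrated against a prior.

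\section{Analysis}\label{sec:analysis}

Throughout, $T$ is sufficiently large, and in particular $H\ge N$. The letters $c$ and $C$ denote positive constants that may change from line to line. These constants, the threshold on $T$, and all $O(\cdot)$ and $o(1)$ terms depend only on $M$, $N$, and whichever of the parameters $\eta,\alpha,I,\pi$ have been fixed. In the lemmas, they never depend on the instance or the deviation.

We draw rewards in advance. For every agent, stage, and arm, there are four independent sequences, used for screening, the arm test, the leader test, and the audit. The first three are thinned if the arm is marked. All other pulls use fresh rewards. By the \emph{type} of an agent we mean whether it is a bluffer and, if so, its marked arm and $p_i$. The type does not include $U_i$.

Screening does not depend on messages or tests. We can therefore continue it forever, ignoring solo mode and the horizon. This defines the stage $\sigma_{i,k}\le\infty$ at which $i$ drops $k$, and, if $\sigma_{i,k}\le\log_2T$, the corresponding claim $q_{i,k}$. The actual screening agrees with this one until the agent goes solo or time runs out.

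\subsection*{Preliminary results:}

\begin{lemma}\label{le:known}
{\rm(\cite{Hoeffding,UCB1})} Let $\bar x$ be the average of $n$ independent Bernoulli variables with mean $u$. Then $\PP(\bar x\le y)\le e^{-nd^+(y;u)}$, and each of $\PP(\bar x\ge u+z)$ and $\PP(\bar x\le u-z)$ is at most $e^{-2nz^2}$ for $z\ge0$. For the difference of two independent averages of $n$ variables each, a deviation of $z$ in a given direction has probability at most $e^{-nz^2}$. In at most $T$ rounds, UCB1 pulls a suboptimal arm $k$ at most $8\Lambda/\Delta_k^2+5$ times in expectation.
\end{lemma}

\begin{lemma}\label{le:g}
The function $g$ is continuous and nonincreasing, with values in $(0,1]$. For every integer $n\ge2$ and every $r\ge0$,
\[
\frac rn+(n-1)g(r)\ge1 .
\]
Equality holds at $r=n^2/(2n-1)$, where $g(r)=1/(2n-1)$.
\end{lemma}

{\bf Proof of Lemma~\ref{le:g}:}
For $r\ge1$ we have $g(r)=(\sqrt r+\sqrt{r-1})^{-2}$, which gives the first statement. The inequality is clear for $r\le1$. For $r>1$, put $\gamma=g(r)$. Then $\gamma^{1/2}+\gamma^{-1/2}=2\sqrt r$, so $r=(1+\gamma)^2/(4\gamma)$ and
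\[
\frac rn+(n-1)\gamma-1=\frac{\big(1-(2n-1)\gamma\big)^2}{4n\gamma}.
\]
The right side vanishes at $\gamma=1/(2n-1)$, which corresponds to $r=n^2/(2n-1)$.\done

\begin{lemma}\label{le:div}
Fix $\eta>0$ and a compact interval $I\subset(1,\infty)$. Let $\eta\le u<v\le1-\eta$ and $\Delta=v-u$.
\begin{enumerate}
\item[(a)] We have $2\Delta^2\le d(u;v)\le C\Delta^2$. If $|y-u|\le5\eps\Delta$ and $|b-v|\le5\eps\Delta$, then $d(y;b)=(1+O(\eps))d(u;v)$, and $d(y;x)=(1+O(\eps))d(u;x)$ uniformly over $x\in[v-\Delta/2,1)$.
\item[(b)] If $v<z<1$ and $d(u;z)/d(u;v)\in I$, then $z\le1-c$ and $c\Delta\le z-v\le C\Delta$. Moreover, $d(u;x)=(1+O(\eps))d(u;z)$ whenever $|x-z|\le5\eps\Delta$.
\end{enumerate}
\end{lemma}

{\bf Proof of Lemma~\ref{le:div}:}
Let $\omega(t)=1/(t(1-t))\ge4$. For $y<x$,
\[
d(y;x)=\int_y^x(t-y)\,\omega(t)\,dt,
\]
which gives the bounds on $d(u;v)$. Suppose that $\eta/2\le y\le1-\eta/2$. Then $\omega\le C$ on the lower half of $[y,x]$, so the upper half carries at least a fixed fraction of $\int_y^x\omega=|\partial_yd(y;x)|$. Hence $d(y;x)\ge c(x-y)|\partial_yd(y;x)|$. Together with $d(y;x)\ge2(x-y)^2$, this yields
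\begin{equation}\label{eq:logder}
|\partial_y\log d(y;x)|\le\frac{C}{x-y},\qquad 0\le\partial_x\log d(y;x)\le\frac{\omega(x)}{2(x-y)}.
\end{equation}
Integrating over intervals of length at most $5\eps\Delta$ proves (a).

In (b), we have $d(u;z)\le C\Delta^2$. The bound $d(u;z)\ge\eta\log\frac1{1-z}-\log2$ gives $z\le1-c$, and the bound $d(u;z)\ge2(z-u)^2$ gives $z-v\le C\Delta$. The second inequality in \eqref{eq:logder} now gives $\log(\min I)\le C(z-v)/\Delta$, as well as the last statement.\done

\subsection*{Bounds for all instances:}

In the next two lemmas, all agents follow the algorithm, and $o$ is a fixed optimal arm. Let $\mathcal F$ be the $\sigma$-field generated by the types and screening sequences of all agents.

\begin{lemma}\label{le:safe}
For every agent $i$, $\ \PP(i\text{ confirms }o\mid\mathcal F)\le C\,2^{\sigma_{i,o}}/T$.
\end{lemma}

{\bf Proof of Lemma~\ref{le:safe}:}
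Two tags coincide with probability at most $N^2/T$. The tags are independent of everything else drawn in advance, so we may condition on distinct tags. Then $\hat N_j=N_j$ for all $j$. We may assume that $o$ is not marked by $i$, and that $\sigma_{j,o}\le\log_2T$ for every $j$ with a path to $i$, since otherwise $i$ cannot confirm $o$. The claims $q_{j,o}$ are $\mathcal F$-measurable. Write $q_{i,o}=(s,y,b)$.

If $b>\mu_*$, then $b$ exceeds the mean of every arm, thinned or not. The leader test of $i$ then passes with probability at most $\exp(-2H2^s\eps^2w_s^2)=\exp(-2\eps^2H^2)\le T^{-2}$.

Now let $b\le\mu_*$. We may assume that the claims $q_{j,o}$ satisfy \eqref{eq:check} at $x=\mu_*$. For each $j$ with a path to $i$, put $r_j=r_{q_{j,o}}(\mu_*)$ and $l_j=L^+_{\sigma_{j,o}}$, and note that $N_j\le N_i$. If $o$ is not marked by $j$, then \eqref{eq:m} and Lemma~\ref{le:known} show that its arm test passes with probability at most $e^{-l_jr_j/N_i}$. This case includes $j=i$. If $o$ is marked by $j$, then $\underline x>\mu_*$ has probability at most $T^{-2}$. Since $g(r_{q_{j,o}}(\cdot))$ is nonincreasing and $l_j\le2\Lambda$, the audit passes with probability at most
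\[
T^{-2}+e^{-l_jg(r_j)}\le2e^{-l_jg(r_j)} .
\]
Given $\mathcal F$, these events are independent across agents, and confirmation requires all of them. By \eqref{eq:check}, their joint probability is at most $2^Ne^{-L_s}\le2^N2^s/T$.\done

\begin{lemma}\label{le:count}
Let $k$ be a suboptimal arm. If $i$ is not a bluffer and $\sigma_{i,k}\le\sigma_{i,o}$, let $Y$ be the number of pulls that $i$ makes in its arm test of $k$. Otherwise let $Y=0$. Then $\E Y^2\le C\Lambda^2/\Delta_k^4$ and
\begin{equation}\label{eq:count}
\E\,n_{i,k}(T)\le\E Y+\frac{C\big(H+\Lambda\,\PP(i\text{ goes solo})\big)}{\Delta_k^2}.
\end{equation}
In particular, $\E\,n_{i,k}(T)\le C\Lambda/\Delta_k^2$.
\end{lemma}

{\bf Proof of Lemma~\ref{le:count}:}
Write $\Delta=\Delta_k$ and $\sigma=\min\{\sigma_{i,k},\sigma_{i,o}\}$. By Lemma~\ref{le:known}, solo mode contributes at most $C\Lambda\,\PP(i\text{ goes solo})/\Delta^2$. It remains to count the pulls of $k$ outside solo mode.

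Condition on the type of $i$, and suppose for now that the mean of $o$ exceeds that of $k$ by at least $\Delta/2$ after thinning. Let $s_0$ be the first stage with $w_s\le\Delta/4$, so that $2^{s_0}\le32H/\Delta^2$. For $s\ge s_0$, the event $\sigma>s$ requires $\bar x_o-\bar x_k<\Delta/4$ in stage $s$. This has probability at most $\exp(-2^s\Delta^2/16)\le\exp(-H2^{s-s_0})$. Therefore
\begin{equation}\label{eq:moment}
\E\,4^\sigma\le CH^2/\Delta^4 .
\end{equation}
Stage $\sigma+D$ ends by round $7H\Lambda2^\sigma$. After that stage, $k$ is pulled outside solo mode only if $\sigma=\sigma_{i,o}$ and $i$ has confirmed $o$. By Lemma~\ref{le:safe}, these late pulls contribute at most $C\,\E2^\sigma\le CH/\Delta^2$.

\textbf{Part A: bluffers.} Under the supposition above, the expected number of pulls is at most $CH^2\Lambda/\Delta^2\le C\Lambda^3/\Delta^2$. If the supposition fails, then $o$ is marked and $p_i>\Delta/2$, so the agent goes solo by round $4\Lambda^2/\Delta^2$. An agent is a bluffer with probability $\Lambda^{-3}$, so this case contributes at most $C/\Delta^2$.

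\textbf{Part B: other agents.} Here the supposition holds. Up to the end of stage $\sigma$, arm $k$ receives at most $H$ initial pulls, at most $2^{\sigma+1}$ screening pulls, $Y$ test pulls, and its pulls as leader. It is the leader in a stage $s\le\sigma$ only if $\bar x_k\ge\bar x_o$. The expected number of these pulls as leader is thus at most
\[
\sum_{s\ge1}3H2^se^{-2^s\Delta^2}\le6H\int_0^\infty e^{-t\Delta^2}dt=\frac{6H}{\Delta^2}.
\]
In stages $\sigma+1,\dots,\sigma+D$, arm $k$ is pulled only if $\sigma_{i,o}\le\log_2T$. By Lemma~\ref{le:known}, this event has probability at most $Me^{-H}\log_2T$. By \eqref{eq:moment} and the Cauchy--Schwarz inequality, these stages contribute at most
\[
7H\Lambda\,(\E4^\sigma)^{1/2}\,(Me^{-H}\log_2T)^{1/2}\le C/\Delta^2 .
\]
Adding the contributions gives \eqref{eq:count}. Finally, \eqref{eq:mbound} gives $Y\le5\Lambda2^\sigma/H$, so the bound on $\E Y^2$ follows from \eqref{eq:moment}.\done

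\subsection*{Sharp bounds for regular instances:}

For $\eta\in(0,1/4)$, call $\mu$ \emph{$\eta$-regular} if all means lie in $[\eta,1-\eta]$ and every positive gap is at least $T^{\eta-1/2}$. For a suboptimal arm $k$ of such an instance, put
\[
\ell_k=\log(T\Delta_k^2)\in[2\eta\Lambda,\Lambda].
\]
An agent is \emph{accurate} if, for every arm $k$ and every $s\le\log_2T$, the first $2^s$ entries of its screening sequence have an average within $\eps w_s/2$ of $\mu_k$. An agent that is not a bluffer is accurate with probability at least $1-2Me^{-\eps^2H/2}\log_2T=1-o(1)$.

\begin{lemma}\label{le:accurate}
Let $\mu$ be $\eta$-regular. An accurate agent drops no optimal arm in the stages $s\le\log_2T$. It drops each suboptimal arm $k$ in one of these stages, with a leader $a$ and a claim $(s,y,b)$ that satisfy
\begin{gather}
\Delta_k/2\le w_s\le2\Delta_k,\qquad L_s=(1+o(1))\ell_k,\qquad |y-\mu_k|\le5\eps\Delta_k,\qquad|b-\mu_*|\le5\eps\Delta_k,\label{eq:typical}\\
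y\ge\mu_k+\eps w_s/2,\qquad b+\eps w_s\le\mu_a-\eps w_s/2 .\label{eq:margin}
\end{gather}
\end{lemma}

{\bf Proof of Lemma~\ref{le:accurate}:}
No screening average exceeds that of an optimal arm by more than $\eps w_s$, so optimal arms stay active. Hence $|\bar x_a-\mu_*|\le\eps w_s/2$ and $|\bar x_a-\bar x_k-\Delta_k|\le\eps w_s$. Arm $k$ is therefore kept while $(1-\eps)w_s>\Delta_k$, and it has been dropped once $(1+\eps)w_s\le\Delta_k$. Since $w_1\ge1$, $w_{s+1}=w_s/\sqrt2$, and $\eps\le1/6$, the bounds on $w_s$ follow. All the stages involved have $2^s\le4H/\Delta_k^2\le T$. We also obtain $L_s=\ell_k-\log H+O(1)$. The remaining inequalities follow from the definitions of $y$ and $b$.\done

\begin{lemma}\label{le:sharp}
If all agents follow the algorithm and $\mu$ is $\eta$-regular, then for every agent $i$ and suboptimal arm $k$,
\[
\E\,n_{i,k}(T)\le(1+o(1))\frac{\ell_k}{N_i\,d(\mu_k;\mu_*)}.
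\]
\end{lemma}

{\bf Proof of Lemma~\ref{le:sharp}:}
Let $\mathcal G$ be the event that the tags are distinct, no agent is a bluffer, and all agents are accurate. Then $\PP(\mathcal G)=1-o(1)$. We first show that, with probability $1-o(1)$, no agent goes solo.

Condition on $\mathcal F$ and the tags, and suppose that $\mathcal G$ holds. Evaluate the tests for all suboptimal arms on the sequences drawn in advance. By \eqref{eq:typical} and Lemma~\ref{le:div}(a), an arm test of a suboptimal arm $l$ has length at least $c\Lambda/\Delta_l^2$. By \eqref{eq:margin}, it fails with probability at most $e^{-c\eps^2\Lambda}$. Each leader test fails with probability at most $e^{-\eps^2H^2/2}$. There are at most $2NM$ relevant tests, so with probability $1-o(1)$ they all pass. Assume that they do.

Suppose inductively that no agent has gone solo before the end of stage $s$, and that agent $i$ dropped arm $l$ in stage $s'=s-D$. By \eqref{eq:typical}, the stages in which different agents drop $l$ differ by at most $4$. Since $D\ge5$ and every stage lasts at least $N$ rounds, $i$ holds all the required reports.

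To verify \eqref{eq:check}, fix $x\in[b,1)$ and write $n=N_i$ and $r=r_q(x)\ge1$. If $r\ge n$, the first term of \eqref{eq:check} suffices. If $r<n$, then Lemma~\ref{le:div}(a) gives $r_{q_j}(x)=r+O(\eps)$. Because $r\ge1$, we have $r/n\ge(1-r/n)/(n-1)$. Together with Lemma~\ref{le:g}, this shows that each minimum in \eqref{eq:check} is at least
\[
\frac{1-r/n}{n-1}-O(\eps).
\]
Moreover, $L_{s_j}=(1+O(1/\Lambda))L_{s'}$. The left side of \eqref{eq:check} is thus at least $(1+\sqrt\eps)(1-O(\eps))L_{s'}\ge L_{s'}$. So $l$ is confirmed, and the induction is complete.

On $\mathcal G$, equations \eqref{eq:m} and \eqref{eq:typical} and Lemma~\ref{le:div}(a) give $Y\le(1+o(1))\ell_k/(N_id(\mu_k;\mu_*))$. By the Cauchy--Schwarz inequality, the complement of $\mathcal G$ contributes $o(\Lambda/\Delta_k^2)$ to $\E Y$. The last term of \eqref{eq:count} is also $o(\Lambda/\Delta_k^2)$. The lemma follows because $\Lambda/\Delta_k^2\le C\ell_k/d(\mu_k;\mu_*)$.\done

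\subsection*{The cost of exploring too little:}

\begin{lemma}\label{le:key}
Fix $\alpha\in(0,1)$ and a group $\cS$ with $h$ sources. There is a compact interval $I\subset(1,\infty)$ of positive length, depending only on $\alpha$ and $h$, such that the following holds for each $\eta$ and all large $T$.

Let $\mu$ be $\eta$-regular, and let $k$ be a suboptimal arm such that every positive gap is at least $\eta\Delta_k$. Let $\lambda$ be an instance obtained from $\mu$ by raising $\mu_k$ to a value $\lambda_k>\mu_*$ with $d(\mu_k;\lambda_k)/d(\mu_k;\mu_*)\in I$. Then every deviation of $\cS$ satisfies
\begin{equation}\label{eq:key}
\E_\mu\,n_{\cS,k}(T)\le\frac{(1-\alpha)\,\ell_k}{(h+1)\,d(\mu_k;\mu_*)}
\quad\Longrightarrow\quad
R_\cS(T;\lambda)\ge\frac{(T\Delta_k^2)^{\alpha/2}}{\Delta_k}.
\end{equation}
\end{lemma}

{\bf Proof of Lemma~\ref{le:key}:}
Write $\Delta=\Delta_k$, $\ell=\ell_k$, and $\theta=(1-\alpha)/(h+1)$. If $h\ge1$, let $r_0=(h+1)^2/(2h+1)$. Lemma~\ref{le:g} gives
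\[
\theta r_0+hg(r_0)=1-\alpha\,\frac{h+1}{2h+1}<1-\frac\alpha2 .
\]
If $h=0$, let $r_0=1+\alpha/2$, so that again $\theta r_0+hg(r_0)<1-\alpha/2$. By continuity, there are $\xi>0$ and an interval $I\subset(1,\infty)$ centered at $r_0$ such that
\begin{equation}\label{eq:slack}
(\theta+\xi)r+hg(r)+(h+2)\xi\le1-\alpha/2\qquad\text{for all }r\in I .
\end{equation}
From now on, $r=d(\mu_k;\lambda_k)/d(\mu_k;\mu_*)$. Assume the left side of \eqref{eq:key}, and define
\[
m_0=\bigg\lfloor\frac{(\theta+\xi)\ell}{d(\mu_k;\mu_*)}\bigg\rfloor,\qquad \cA=\{n_{\cS,k}(T)\le m_0\}.
\]
Markov's inequality gives $\PP_\mu(\cA)\ge\xi/(\theta+\xi)$. We transfer this bound to $\lambda$ in three parts. Agents that are neither members nor sources cannot affect $\cS$, and we ignore them.

\textbf{Part I: all sources bluff.}
Let $p_0=1-\mu_k/\lambda_k$. By Lemma~\ref{le:div}(b), $\Delta\le p_0\le C\Delta$. Let $\cB$ be the event that every source $j$ is a bluffer with marked arm $k$ and
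\[
(1-1/\Lambda)p_0\le p_j\le p_0,\qquad U_j\ge(g(r)+\xi)\ell .
\]
The interval for $p_j$ lies in $[1/T,1]$, and it has probability at least $\Lambda^{-2}$. Hence
\begin{equation}\label{eq:bluff}
\PP_\lambda(\cB)\ge(M\Lambda^5)^{-h}\exp\big(-h(g(r)+\xi)\ell\big).
\end{equation}
Let $\QQ=\PP_\lambda(\,\cdot\mid\cB)$. Let $\PP'$ be the same as $\QQ$, except that the rewards which members of $\cS$ receive from arm $k$ have mean $\mu_k$.

\textbf{Part II: the bluff cannot be detected.}
We claim that
\begin{equation}\label{eq:couple}
\PP'(\cA)\ge\PP_\mu(\cA)-o(1).
\end{equation}
Let $\PP^0$ be $\PP_\mu$ conditioned on no source being a bluffer. It is within $o(1)$ of $\PP_\mu$ in total variation. We couple a run under $\PP^0$ with a run under $\PP'$. The two runs use the same tags, the same rewards and random choices for $\cS$, and the same sequences of the sources for all arms other than $k$.

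Under $\PP'$ and given $p_j$, the thinned sequences of source $j$ for arm $k$ have mean
\[
(1-p_j)\lambda_k\in[\mu_k,\ \mu_k+C\Delta/\Lambda].
\]
Consider the first $H2^s$ entries of these three sequences in each stage with $w_s\ge\Delta/2$. There are at most $24H^2/\Delta^2$ such entries. The divergence between their laws under $\PP^0$ and $\PP'$ is therefore at most $CH^2/\Lambda^2=o(1)$. By Pinsker's inequality, they can be coupled to agree, for all sources, with probability $1-o(1)$. With probability $1-o(1)$, all sources are also accurate in the $\PP^0$ run. Assume both events.

By Lemma~\ref{le:accurate}, each source drops $k$ in a stage with $w_s\ge\Delta/2$, and it reads no sequences of arm $k$ in later stages. Its drop stages and claims up to stage $\log_2T$ are thus the same in both runs. For every value of $\hat N_j$, so are the outcomes of its arm tests and leader tests. In the $\PP'$ run, a source is subject to three further rules: the audit, the refusal to confirm $k$, and the time limit. We check that none of them changes a message.

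The audit sequences are independent of the screening. So with probability $1-o(1)$, every audit has $|\underline x-\lambda_k|\le2\eps w_s\le4\eps\Delta$. By \eqref{eq:typical} and Lemma~\ref{le:div}, $r_q(\underline x)=(1+O(\eps))r$. The threshold of the audit is then $(g(r)+o(1))\ell\le U_j$, so the audit passes.

Let $s_1$ be the stage in which source $j$ drops the last arm that is suboptimal under $\mu$. By \eqref{eq:typical} and the assumption on the gaps,
\[
2^{s_1}\le\frac{4H}{\eta^2\Delta^2}<\frac{H\Lambda}{8\Delta^2}\le2^{\sigma_{j,k}+D}.
\]
Moreover, stage $s_1$ ends by round $7H2^{s_1}\le CH^2/\Delta^2=o(\Lambda^2/p_j^2)$. The other two rules can therefore send the source solo only after stage $s_1$. After that stage it creates no report in either run, and its forwarding does not depend on whether it is solo.

Thus, outside an event of probability $o(1)$, every source responds in the same way in both runs to every stream of incoming messages. By induction on the rounds, $\cS$ then observes and does the same in both runs. This proves \eqref{eq:couple}.

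\textbf{Part III: the group's own samples.}
Let $\cS$ read its rewards from arm $k$ from a single sequence $X_1,X_2,\dots$, in the order of its pulls. The event $\cA$ depends on this sequence only through its first $m_0$ entries. Their log-likelihood ratio is
\[
Z=\sum_{t=1}^{m_0}\Big(X_t\log\frac{\mu_k}{\lambda_k}+(1-X_t)\log\frac{1-\mu_k}{1-\lambda_k}\Big).
\]
Under $\PP'$, the mean of $Z$ is $m_0\,d(\mu_k;\lambda_k)\le(\theta+\xi)r\ell$. By Lemma~\ref{le:div}, its variance is at most $Cm_0\Delta^2\le C\ell$. Chebyshev's inequality gives $Z\le((\theta+\xi)r+\xi)\ell$ with probability $1-o(1)$. Using \eqref{eq:couple},
\[
\QQ(\cA)=\E'\big[e^{-Z}\mathbf 1_{\cA}\big]\ge c\exp\big(-((\theta+\xi)r+\xi)\ell\big).
\]
Combining this with \eqref{eq:slack} and \eqref{eq:bluff},
\[
\PP_\lambda(\cA)\ge\PP_\lambda(\cB)\,\QQ(\cA)\ge c\Lambda^{-5h}\exp\big(-(1-\alpha/2-\xi)\ell\big).
\]
Since $m_0\le C\Lambda T^{1-2\eta}\le T/2$, on $\cA$ the group makes at least $T/2$ pulls of other arms. Under $\lambda$, each of these costs at least $\lambda_k-\mu_*\ge c\Delta$. As $T\Delta=e^\ell/\Delta$, we obtain
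\[
R_\cS(T;\lambda)\ge c\Lambda^{-5h}e^{\xi\ell}\cdot\frac{e^{\alpha\ell/2}}{\Delta}.
\]
The first factor exceeds $1$ for large $T$, because $\ell\ge2\eta\Lambda$.\done

We can now prove the three theorems.

{\bf Proof of Theorem~\ref{thm:regret}:}
A fixed instance is $\eta$-regular for some $\eta$ and all large $T$, and it has $\ell_k/\Lambda\to1$. Multiply the bound of Lemma~\ref{le:sharp} by $\Delta_k$ and sum over the suboptimal arms.\done

{\bf Proof of Theorem~\ref{thm:deviation}:}
Choose $\eta$ so small that, for large $T$, the hypotheses of Lemma~\ref{le:key} on $\mu$ and $k$ hold for every suboptimal arm $k$. Apply that lemma with $2\alpha/3$ in place of $\alpha$. Let $\lambda^{(k)}$ be the instance whose ratio is the center of $I$. It exists because $d(\mu_k;x)\to\infty$ as $x\to1$. If $R_\cS(T;\mu)\le(1-\alpha)K(\mu)\Lambda/(h+1)$, then some suboptimal arm $k$ has
\[
\E_\mu\,n_{\cS,k}(T)\le\frac{(1-\alpha)\Lambda}{(h+1)d(\mu_k;\mu_*)}\le\frac{(1-2\alpha/3)\ell_k}{(h+1)d(\mu_k;\mu_*)} .
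\]
The lemma gives $R_\cS(T;\lambda^{(k)})\ge T^{\alpha/3}\Delta_k^{2\alpha/3-1}\ge T^{\alpha/3}$. For a consistent family, this can happen for only finitely many $T$. Letting $\alpha\to0$ proves the last statement, which is trivial when $K(\mu)=0$.\done

{\bf Proof of Theorem~\ref{thm:bayes}:}
The Bayes regret is a sum over ordered pairs $(a,k)$ of distinct arms, where the term for $(a,k)$ is the regret due to arm $k$ on the set where $a$ is optimal. On this set we use the coordinates $\mu_a=u$ and $\mu_k=u-\Delta$, together with the vector $v\in(0,u)^{M-2}$ of the other means. For small $\eta>0$, let
\[
W=\big\{(u,v):2\eta\le u\le1-2\eta,\ v\in[\eta,u-\eta]^{M-2}\big\},\qquad J=[T^{\eta-1/2},T^{-\eta}],
\]
and let $\Omega_{ak}$ be the set of instances with $(u,v)\in W$ and $\Delta\in J$. For large $T$, these instances are $\eta$-regular, and $k$ has the smallest positive gap. Uniformly on $\Omega_{ak}$,
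\[
d(u-\Delta;u)=(1+o(1))\frac{\Delta^2}{2u(1-u)},\qquad \pi(\mu)=(1+o(1))\,\pi_{ak}(u,v).
\]
Since $\int_J\log(T\Delta^2)\,d\Delta/\Delta=(1-4\eta)\Lambda^2/4$, it follows that
\begin{equation}\label{eq:integral}
\sum_{a\ne k}\int_{\Omega_{ak}}\frac{\Delta_k\ell_k}{d(\mu_k;\mu_*)}\,\pi(\mu)\,d\mu=(B_\eta+o(1))\Lambda^2,
\end{equation}
where $B_\eta=(1-4\eta)\sum_{a<k}\int_Wu(1-u)\pi_{ak}(u,v)\,dv\,du$. Note that $B_\eta\to B(\pi)>0$ as $\eta\to0$.

\textbf{Part (a):} By Lemma~\ref{le:sharp} and \eqref{eq:integral}, the sets $\Omega_{ak}$ contribute at most $(B_\eta+o(1))\Lambda^2/N_i$ in total to their respective terms. Elsewhere, Lemma~\ref{le:count} bounds the regret due to arm $k$ by $\min\{T\Delta,C\Lambda/\Delta\}$. In this paragraph, $C$ does not depend on $\eta$. The integral of this bound over $\Delta\in(0,1)$ is at most $C\Lambda^2$, and its integral over $(0,1)\setminus J$ is at most $1+C\eta\Lambda^2$. The pairs $(u,v)$ outside $W$ have measure at most $C\eta$, and $\pi$ is bounded. Hence
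\[
\limsup_{T\to\infty}\frac{\bar R_i(T)}{\Lambda^2}\le\frac{B_\eta}{N_i}+C\eta .
\]
Letting $\eta\to0$ proves (a).

\textbf{Part (b):} We may assume that $\bar R_\cS(T)\le\Lambda^3$. Fix $\alpha\in(0,1)$, and let $r_0$ be the center of the interval $I$ in Lemma~\ref{le:key}. For $\mu\in\Omega_{ak}$, let $\lambda(\mu)$ be obtained by raising $\mu_k$ to $u+(\sqrt{r_0}-1)\Delta$. The ratio $d(\mu_k;\lambda_k)/d(\mu_k;\mu_*)$ tends to $r_0$ uniformly, so it lies in $I$ for large $T$.

Let $\Omega'\subseteq\Omega_{ak}$ be the set on which the left side of \eqref{eq:key} holds. On $\Omega'$, Lemma~\ref{le:key} gives $R_\cS(T;\lambda(\mu))\ge T^{\alpha\eta}/\Delta$. The map $\mu\mapsto\lambda(\mu)$ is a fixed invertible linear map. It sends $\Omega_{ak}$ into $[\eta,1-\eta]^M$, where $\pi\ge c$. Therefore
\[
\int_{\Omega'}\frac{d\mu}{\Delta}\le T^{-\alpha\eta}\int_{\Omega'}R_\cS(T;\lambda(\mu))\,d\mu\le CT^{-\alpha\eta}\,\bar R_\cS(T)\le C\Lambda^3T^{-\alpha\eta}.
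\]
The integrand in \eqref{eq:integral} is at most $C\Lambda/\Delta$, so removing the sets $\Omega'$ changes \eqref{eq:integral} by $o(1)$. On $\Omega_{ak}\setminus\Omega'$, the left side of \eqref{eq:key} fails. Consequently,
\[
\bar R_\cS(T)\ge\frac{1-\alpha}{h+1}\,(B_\eta-o(1))\Lambda^2,
\]
uniformly over deviations. Letting $\alpha\to0$ and $\eta\to0$ proves (b).\done

\section{Conclusion}

We have shown that selfish agents in an unknown, strongly connected network can divide the optimal cost of exploration equally, with no means of checking one another. Rare bluffs at the rate \eqref{eq:g} make each agent's own share necessary and sufficient for relying on the public reports.

The results have several limitations. They are asymptotic in $T$ for fixed $N$, and the parameters were chosen for the proofs rather than for moderate horizons. The algorithm uses $T$, and the equilibrium holds up to a factor $1+o(1)$ in regret. The algorithm does not protect honest agents from a deviator that is willing to harm itself. Finally, on a strongly connected graph, a group with $1<|\cS|<N$ is only shown to pay the fraction $1/(N-|\cS|+1)$, which is the share of a single agent in its place. Practical finite-time versions, exact equilibria, and unknown horizons are directions for further work.

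\end{document}
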